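# Content-Style Learning from Unaligned Domains: A Necessary and Sufficient Condition and the Exact Number of Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired translation and controlled generation presuppose that unaligned data determine their latent content and style. The main nonlinear guarantees rest on a hypothesis called domain variability. We observe that no finite family of latent densities satisfies it, and we develop a theory that does without it. We consider generators whose content and style directions are orthogonal, and domains that differ by a reweighting of the style. Content and style may be dependent, and their dimensions are unknown. We give a condition on the likelihood ratios that is necessary and sufficient for identifiability across all such generators. Two domains can satisfy it in any dimension. For each fixed generator, three generic domains suffice, while two can fail on an open set. If content and style are independent, two generic domains suffice, even when the metric defining orthogonality is an unknown member of a finite-parameter family. Finally, for a strongly concave log-likelihood ratio, gradient ascent on a domain classifier recovers the content, with a dimension-free bound on the effects of classifier error and inexact orthogonality.

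## 1 Introduction

Data collected in several domains often have a common part, the *content*, and a part whose distribution changes with the domain, the *style*. Portraits taken in two studios, for example, show the same range of poses under different lighting. Separating the two parts allows a sample to be rendered in a new style. When samples with the same content are paired across domains, content is identifiable (von Kügelgen et al., 2021; Lyu et al., 2022).

Such pairs are rarely available. For unaligned domains and nonlinear generators, identifiability theorems were given by Kong et al. (2022) and Xie et al. (2023). Shrestha & Fu (2025) extended them to two domains and unknown latent dimensions, and Timilsina et al. (2026) to dependent content and style.

**Challenges.** All four works obtain content identifiability from domain variability. This hypothesis cannot be satisfied by finitely many latent densities, and the conclusion fails for large classes of smooth models (Proposition 3.3). It thus remains to determine what the domains must satisfy, how many are needed, and how the content can be computed. Shrestha & Fu (2025) also list necessary conditions as an open problem.

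**Contributions.** We answer these questions for generators with the orthogonality property of Timilsina et al. (2026).

*(i) A Necessary and Sufficient Condition:* Content, style and their dimensions are identifiable for every such generator exactly when the likelihood ratios have no *wall*, a hypersurface that can be crossed without changing them (Theorem 3.5).

*(ii) The Exact Number of Domains:* For every such generator, three generic domains suffice, whatever the dimensions (Theorem 3.7). With independent content and style, two suffice, and the metric may be learned (Theorem 3.8). Neither number can be lowered.

*(iii) A Stable Recovery Procedure:* For a strongly concave log-likelihood ratio, the gradient flow of a domain classifier sends each sample to the same content in a reference style. We bound its error under approximate orthogonality and an inexact classifier (Theorem 4.1).

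**Notation.** Smooth means $C^\infty$. The number of nonzero entries of $v$ is $\|v\|_0$. Unless another metric is named, gradients $\nabla$ and inner products on the data manifold use the metric induced by the ambient space. The divergence of a vector field $Y$ with respect to a measure $P$ is $\operatorname{div}_PY$. In a chart where $P$ has density $p$, it equals $p^{-1}\sum_i\partial_i(pY_i)$.

## 2 Background

**Content-Style Model.** Let $\mathcal C\subseteq\mathbb R^{d_C}$ and $\mathcal S\subseteq\mathbb R^{d_S}$ be connected open sets, with $d_C,d_S\ge1$ and $D=d_C+d_S$. A *model* consists of a smooth embedding $g:\mathcal C\times\mathcal S\to\mathbb R^d$ and smooth positive densities $p_1,\dots,p_N$ on $\mathcal C\times\mathcal S$. Domain $n$ produces
$$x^{(n)}=g(c,s),\qquad (c,s)\sim p_n. \tag{1}$$
The learner knows the law $P_n$ of each $x^{(n)}$. It therefore knows the manifold $\mathcal X=g(\mathcal C\times\mathcal S)$ and the log-likelihood ratios
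$$\ell_n=\log\frac{dP_n}{dP_1}=\Big(\log\frac{p_n}{p_1}\Big)\circ g^{-1}.$$
The model is *block independent* if $p_n(c,s)=\mu(c)\nu_n(s)$.

**Content-Style Identifiability.** The goal is an encoder $f=(f_C,f_S)$ with $f_C(x)=\gamma(c)$ and $f_S(x)=\delta(s)$ for injective maps $\gamma,\delta$. A *competitor* is another model with the same latent dimensions and the same laws $P_n$, whose content is not a function of $c$. No method can succeed on both a model and its competitor.

**Domain Variability.** This is condition A4 of Kong et al. (2022), Assumption 3.2 of Shrestha & Fu (2025), and Assumption 3.3 of Timilsina et al. (2026). It concerns every measurable set $\mathcal A\subseteq\mathcal C\times\mathcal S$ that has positive probability and is not of the form $\mathcal B\times\mathcal S$. Each such set is required to have different probabilities in some two domains.

## 3 Main Result

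We make one assumption on the distributions and one on the generator.

**Assumption 3.1 (Style Shift).** Each ratio $p_n/p_1$ depends only on $s$.

Equivalently, the law of the content given the style is the same in all domains. Block independence is a special case. In general $p_1$ is arbitrary, so content and style may be strongly dependent. We also regard $\ell_n$ as a function on $\mathcal S$.

**Assumption 3.2 (Differential Independence; Timilsina et al., 2026).** The Jacobian blocks of the generator satisfy $(J_cg)^\top J_sg=0$ everywhere.

Together, these assumptions make the observable vector fields $\nabla\ell_n$ tangent to the sets of constant content. Their flows therefore turn an unpaired sample into other samples with the same content.

Choose any output sizes $\hat d_C\ge d_C$ and $\hat d_S\ge d_S$. Among smooth injective immersions $f=(f_C,f_S):\mathcal X\to\mathbb R^{\hat d_C}\times\mathbb R^{\hat d_S}$, consider
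$$\text{minimize}\quad \frac1N\sum_{n=1}^N\mathbb E\,\|f_S(x^{(n)})\|_0 \tag{2a}$$
$$\text{subject to}\quad \langle\nabla f_{C,i},\nabla f_{S,j}\rangle=0\quad\text{for all }i,j, \tag{2b}$$
$$\text{each }\ell_n\text{ equals a measurable function of }f_S\text{ almost everywhere.} \tag{2c}$$
The objective is that of Shrestha & Fu (2025). Constraint (2c) says that $f_S(x)$ retains all the information in $x$ about the domain label.

We say that Problem (2) *identifies the model* if, for all such output sizes, its minimum is $d_S$ and every minimizer has the form $(\gamma(c),\delta(s))$ with $\gamma,\delta$ injective. This also recovers $d_C=\dim\mathcal X-d_S$.

### 3.1 Warm Up: Why New Conditions Are Needed

**Proposition 3.3.**

(a) No model satisfies domain variability.

(b) Every block independent model with $d_C\ge2$ has a block independent competitor.

(c) Let $g$ be the identity on $\mathbb R\times\mathbb R^{d_S}$ and $p_n=\mu(c)\nu_n(s\mid c)$. Suppose that the functions $\nu_n(\cdot\mid c_0)$ are linearly independent for some $c_0$. Then there is a competitor that satisfies Assumption 3.2 and has content density $\mu$ in every domain.

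The proof is in Appendix B. By (b), some restriction on the generator is unavoidable. By (c), Assumption 3.1 cannot be replaced by equality of the content marginals. Both statements hold for every finite $N$.

### 3.2 A Necessary and Sufficient Condition

**Definition 3.4 (Wall).** A *wall* is a nonempty smooth embedded hypersurface $L\subset\mathcal S$, without boundary and closed in $\mathcal S$, with the following property. On a neighborhood of $L$ there is a smooth vector field $W$, nowhere tangent to $L$, such that $W\ell_n=0$ for all $n$.

Like domain variability, this definition involves only the latent distributions.

**Theorem 3.5 (Characterization of Identifiability).** Let $p_1,\dots,p_N$ satisfy Assumption 3.1.

(a) If there is no wall, Problem (2) identifies the model for every generator satisfying Assumption 3.2.

(b) If there is a wall and $\mathcal C=\mathbb R^{d_C}$, then for some generator satisfying Assumption 3.2, the model has a competitor satisfying both assumptions.

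The proof is in Appendix C. Part (b) applies to every learning method. The condition is often easy to check.

**Corollary 3.6.** Under Assumption 3.1, there is no wall in either of the following cases:

(a) Some linear combination of the $\ell_n$ has compact superlevel sets in $\mathcal S$ and at most countably many critical points.

(b) The map $(\ell_2,\dots,\ell_N)$ has rank $d_S$ on a dense subset of $\mathcal S$.

Moreover, if $N=2$, $d_S\ge2$ and the styles are Gaussian with covariances $\Sigma_1,\Sigma_2$, there is no wall if and only if $\Sigma_1-\Sigma_2$ is positive or negative definite.

Case (b) is the familiar rank condition and requires $N\ge d_S+1$. Case (a) can hold with $N=2$. It suffices that $p_2/p_1$ have isolated critical points and tend to zero as $s$ leaves compact subsets of $\mathcal S$. A single scalar ratio then identifies a style of any dimension.

### 3.3 The Exact Number of Domains

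Theorem 3.5 asks the same distributions to work for all generators. We now fix an arbitrary generator and perturb the distributions.

To *tilt* a density by a polynomial $q$ is to multiply it by $e^{\rho q}$ and renormalize. Here $\rho$ is any fixed smooth positive function of the variables of $q$. With $\rho=e^{-|\cdot|^2}$, every tilt is normalizable and small coefficients give uniformly small relative changes. With $\rho=1$, normalizable quadratic tilts preserve Gaussianity. "Almost every" refers to Lebesgue measure on the coefficients of normalizable tilts.

**Theorem 3.7 (Three Domains under Dependence).**

(a) Take any model with $N=3$ satisfying Assumptions 3.1 and 3.2. Tilt $p_2,p_3$ by polynomials $q_2(s),q_3(s)$ of degree at most two. For almost every $(q_2,q_3)$, Problem (2) identifies the tilted model.

(b) Let $N=2$, let $g$ be the identity on $\mathbb R^D$, and let Assumption 3.1 hold with Gaussian styles. If $\Sigma_1-\Sigma_2$ has eigenvalues of both signs, there is a competitor satisfying both assumptions.

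The proof is in Appendix D. For each $d_S\ge2$, part (b) covers a nonempty open set of Gaussian pairs, so three is optimal.

The competitor in (b) is allowed to have dependent content and style. Under block independence, the learner can replace (2c) by the latent distribution matching constraint of Shrestha & Fu (2025):
$$f_C(x^{(n)})\text{ has the same law for all }n\text{ and is independent of }f_S(x^{(n)}). \tag{2c$'$}$$
This saves one domain and also allows the metric to be unknown.

**Theorem 3.8 (Two Domains under an Unknown Metric).** Let $(G_\theta)_{\theta\in\mathbb R^r}$ be a smooth family of Riemannian metrics on $\mathcal X$. Take any block independent model with $N=2$ whose content and style directions are everywhere orthogonal for some member of the family. Modify Problem (2) by using (2c′), imposing (2b) in the metric $G_\theta$, and optimizing over both $f$ and $\theta$.

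There is an integer $K=K(d_C,d_S,r)$ with the following property. For almost every tilt of $\mu,\nu_1,\nu_2$ by polynomials of degree at most $K$, the modified problem identifies the tilted model.

The proof is in Appendix E. Two is optimal, because with one domain the two blocks can exchange roles. The family may consist of all constant inner products, which covers every injective linear generator. It may also consist of the metrics induced by $x\mapsto(x,\Phi_\theta(x))$, where $\Phi_\theta$ is a smooth network of fixed architecture with unknown weights.

## 4 Implementation: Gradient Ascent on a Domain Classifier

For two equally likely domains, $\ell=\ell_2$ is the logit of the optimal domain classifier. Given an estimate $v$ of $\nabla\ell$ and a sample $x$, solve
$$\dot x(t)=v(x(t)),\qquad x(0)=x. \tag{3}$$
This uses neither adversarial training nor the values of $d_C$ and $d_S$.

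**Theorem 4.1 (Stable Recovery).** Let $\mathcal C\times\mathcal S=\mathbb R^D$ and let Assumption 3.1 hold. Suppose that:

1. The singular values of $J_g$ lie in $[1/\kappa,\kappa]$.
2. For some $\varepsilon\le1$, all $a\in\operatorname{range}J_cg$ and $b\in\operatorname{range}J_sg$ at a common point satisfy $|\langle a,b\rangle|\le\varepsilon|a||b|$.
3. The Hessian of $-\ell$ on $\mathcal S$ has eigenvalues in $[\lambda,\Lambda]$, with $\lambda>0$.
4. The field $v$ is locally Lipschitz and tangent to $\mathcal X$, and $|v-\nabla\ell|\le\sigma$.

Let $s^\star$ maximize $\ell$. For every $x=g(c,s)$ and $T\ge0$,
$$|x(T)-g(c,s^\star)|\le M\Big[\big(\varepsilon+e^{-\lambda T/(2\kappa^2)}\big)|s-s^\star|+\sigma(1+T)\Big],$$
where $M$ depends only on $\kappa,\lambda,\Lambda$.

The proof is in Appendix F, which also shows that the term linear in $\varepsilon$ is unavoidable. For small $\sigma$, a time of order $\log(1/\sigma)$ gives error $O(\varepsilon+\sigma\log(1/\sigma))$ at each fixed sample.

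When $\varepsilon=\sigma=0$, the limit $\Pi(x)=g(c,s^\star)$ is an exact content encoder. Two samples have the same style exactly when they are joined by a curve orthogonal to the fibers of $\Pi$. The style dimension is the rank of the Hessian of $\ell$ at $\Pi(x)$.

## 5 Related Works

**Unaligned Content-Style Learning.** The closest works are Shrestha & Fu (2025) and Timilsina et al. (2026). We take the sparsity objective from the former. From the latter we take Assumption 3.2 and the observation that orthogonality identifies the style once the content is known. Both obtain the content from domain variability, whereas we obtain it from the gradients of the likelihood ratios. Linear mixtures are treated by Sturma et al. (2023) and Timilsina et al. (2024) under other hypotheses, which Proposition 3.3 does not affect. Neither does it affect rank-based results for the style, which use $2d_S+1$ domains (Kong et al., 2022) or $d_S+1$ domains (Li et al., 2023).

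**Orthogonal Jacobians.** Independent mechanism analysis requires all Jacobian columns to be orthogonal (Gresele et al., 2021). Buchholz et al. (2022) prove local identifiability in that class. Simon et al. (2026) give global statements under additional analyticity and frame hypotheses. We impose nothing within either block.

**Likelihood Ratios and Classifier Gradients.** Score differences are used for causal representation learning by Varıcı et al. (2023). Grementieri & Fioresi (2021) study foliations spanned by classifier gradients, without addressing latent identifiability.

**Geometric Tools.** Generic pairs of vector fields are controllable through their Lie brackets (Lobry, 1972). Theorem 3.7 adapts this idea to gradient fields and quadratic perturbations, using Kalman's rank test. The dimension count in Theorem 3.8 is in the tradition of Thom's transversality theorem.

## 6 Examples

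**Color and Shape.** Let $T$ be any smooth embedding of $\mathcal C$ into the grayscale images of unit norm. Put $g(c,s)=s\otimes T(c)$ for a color $s\in(0,\infty)^3$. Since $\langle T,\partial_iT\rangle=0$, Assumption 3.2 holds.

**Adaptive Instance Normalization.** Let $T=(T_1,\dots,T_k)$ be an embedding whose channels have mean zero and unit norm. Let channel $j$ of $g$ be $a_j\mathbf 1+e^{b_j}T_j(c)$, with $s=(a,b)$. This is the style operation of Huang & Belongie (2017). Each $\partial_iT_j$ is orthogonal to $\mathbf 1$ and to $T_j$, so Assumption 3.2 holds again. Theorem 3.8 still applies after an unknown invertible linear map is applied to the output. The rank condition would need $2k+1$ domains.

## 7 Conclusion

Under style shift and differential independence, the absence of walls characterizes the domains that identify content and style for every generator. For a fixed generator, the generic number of domains is three, or two under block independence, regardless of the latent dimensions.

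**Limitations.** We require smooth densities with a common support. The necessity in Theorem 3.5 concerns the whole class of generators, and a particular generator may be identifiable despite a wall. Theorem 4.1 needs an accurate gradient along the entire trajectory, which can be costly to estimate in high dimension. We report no experiments.

## References

- Buchholz, Besserve, Schölkopf. Function classes for identifiable nonlinear independent component analysis. NeurIPS, 2022.
- Grementieri, Fioresi. Model-centric data manifold: the data through the eyes of the model. arXiv:2104.13289, 2021.
- Gresele et al. Independent mechanism analysis, a new concept? NeurIPS, 2021.
- Huang, Belongie. Arbitrary style transfer in real-time with adaptive instance normalization. ICCV, 2017.
- Hyvärinen, Pajunen. Nonlinear independent component analysis: existence and uniqueness results. Neural Networks, 1999.
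- Kong et al. Partial identifiability for domain adaptation. ICML, 2022; arXiv:2306.06510.
- Lee. *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.
- Li et al. Subspace identification for multi-source domain adaptation. NeurIPS, 2023.
- Lobry. Une propriété générique des couples de champs de vecteurs. Czechoslovak Math. J., 1972.
- Lyapunov. Sur les fonctions-vecteurs complètement additives. Izv. Akad. Nauk SSSR, 1940.
- Lyu, Fu, Wang, Lu. Understanding latent correlation-based multiview learning and self-supervision. ICLR, 2022.
- Nash. The imbedding problem for Riemannian manifolds. Ann. of Math., 1956.
- Shrestha, Fu. Content-style learning from unaligned domains: identifiability under unknown latent dimensions. ICLR, 2025.
- Simon, Frossard, De Vleeschouwer. Unsupervised disentanglement without compromises. arXiv:2606.21385, 2026.
- Sturma, Squires, Drton, Uhler. Unpaired multi-domain causal representation learning. NeurIPS, 2023.
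- Timilsina, Shrestha, Fu. Identifiable shared component analysis of unpaired multimodal mixtures. NeurIPS, 2024.
- Timilsina, Nguyen, Shrestha, Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.
- Varıcı et al. Score-based causal representation learning with interventions. arXiv:2301.08230, 2023.
- von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.
- Xie, Kong, Gong, Zhang. Multi-domain image generation and translation with identifiability guarantees. ICLR, 2023.

# Supplementary Material

## A Preliminaries

We identify $\mathcal X$ with $\mathcal C\times\mathcal S$ through $g$. The *content directions* are the span of the $\partial_{c_i}$. Under Assumption 3.2, the metric is block diagonal in these coordinates. If Assumption 3.1 also holds, $\nabla\ell_n$ is therefore tangent to each slice $\{c\}\times\mathcal S$. On that slice it equals the gradient of $\ell_n$ for the induced metric $H_c$.

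**Lemma A.1.** Let $f$ be a smooth injective immersion satisfying (2b) for some Riemannian metric.

(i) The ranks of $df_C$ and $df_S$ are constants $k$ and $D-k$, and $\ker df_S=\operatorname{span}\{\nabla f_{C,i}\}$.

(ii) The objective (2a) is at least $D-k$.

(iii) Constraint (2c) implies $\langle\nabla f_{C,i},\nabla\ell_n\rangle=0$ for all $i,n$.

(iv) Constraint (2c′) implies (2c). It also gives, near every point, a chart $(u,w)\in\mathbb R^k\times\mathbb R^{D-k}$ with $\ker du=\ker df_C$ and $\ker dw=\ker df_S$, in which the density of $P_1$ depends only on $w$.

*Proof.* (i) The gradients of the two blocks span orthogonal subspaces. Their sum is the tangent space, because $f$ is an immersion. The two ranks thus add up to $D$. Both are lower semicontinuous, so both are constant on the connected set $\mathcal X$. The kernel formula follows.

Near any point, choose $k$ components $u$ of $f_C$ and $D-k$ components $w$ of $f_S$ that form a chart onto a box. By constancy of the ranks, $f_C=\Gamma(u)$ and $f_S=\Delta(w)$ on this box, for smooth maps $\Gamma,\Delta$.

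(ii) The points where a smooth function vanishes and its differential does not form a hypersurface, hence a null set. So $\|f_S\|_0\ge\operatorname{rank}df_S$ almost everywhere.

(iii) On the box, $\ell_n$ agrees almost everywhere with a function of $w$. Fubini's theorem and continuity give $\partial_u\ell_n=0$. Thus $d\ell_n$ vanishes on $\ker df_S$, and (i) applies.

(iv) The map $f$ is a Borel isomorphism onto its image and sends $P_n$ to a product $\hat\mu\otimes\hat\nu_n$. Hence $dP_n/dP_1=(d\hat\nu_n/d\hat\nu_1)\circ f_S$, which is (2c).

For a compact sub-box $A\times B$ of the chart, injectivity of $f$ and independence give
$$P_1(A\times B)=P_1\big(f_C\in\Gamma(A),\,f_S\in\Delta(B)\big)=\hat\mu(\Gamma(A))\,\hat\nu_1(\Delta(B)).$$
The smooth positive density of $P_1$ in the chart therefore factors as $\alpha(u)\beta(w)$. Replacing $u_1$ by an antiderivative of $\alpha$ in $u_1$ makes the first factor equal to one. ∎

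**Lemma A.2.** Let Assumptions 3.1 and 3.2 hold. Suppose that every smooth $u:\mathcal X\to\mathbb R$ with $\langle\nabla u,\nabla\ell_n\rangle=0$ for all $n$ satisfies $\partial_su=0$. Then Problem (2) identifies the model.

*Proof.* Let $f$ be feasible. Lemma A.1(iii) and connectedness of $\mathcal S$ give $f_C=\gamma(c)$. Hence $k\le d_C$, and the objective is at least $d_S$ by Lemma A.1(ii). The map $g^{-1}$, padded with zeros, is feasible and attains this value.

A minimizer must therefore have $k=d_C$. The gradients of $f_C$ then span the same space as the gradients of the $c_i$. By Assumption 3.2, this is the space of content directions. Lemma A.1(i) gives $\partial_cf_S=0$, so $f_S=\delta(s)$. Since $f$ is injective on a product set, both $\gamma$ and $\delta$ are injective. ∎

## B Proof of Proposition 3.3

**Part (a).** Lyapunov's theorem (1940) states that a finite nonatomic measure with values in $\mathbb R^N$ has convex range. Applied to the $N$ style marginals, it gives a set $E\subset\mathcal S$ of probability $1/2$ in every domain. The set $\mathcal C\times E$ has probability $1/2$ in every domain. It is not of the form $\mathcal B\times\mathcal S$, even up to null sets.

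**Part (b).** We use the rotation construction of Hyvärinen & Pajunen (1999). Replacing $c_1$ locally by an antiderivative of $\mu$ gives a chart $y$ in which $\mu$ is Lebesgue measure. Take a small ball centered at $y=0$. Rotate $(y_1,y_2)$ by the angle $s_1\chi(|y|^2)$, where $\chi(|y|^2)$ is a nonzero smooth bump supported inside the ball.

Extended by the identity, this is a $\mu$-preserving diffeomorphism $R_s$ of $\mathcal C$ that varies with $s$. The map $h(c,s)=(R_sc,s)$ preserves every $p_n$. Thus $g\circ h^{-1}$ generates a competitor.

**Part (c).** By linear independence, choose smooth compactly supported $\psi_1,\dots,\psi_N$ for which the matrix $\big(\int\psi_j\,\nu_n(\cdot\mid c_0)\big)_{n,j}$ is invertible. Choose another such function $\psi_0$ outside their span. Define
$$F_n(t,\eta,a)=\int\!\!\int_t^{\,t+\eta\psi_0(s)+\sum_ja_j\psi_j(s)}p_n(c,s)\,dc\,ds.$$
The implicit function theorem gives a smooth solution $a(t,\eta)$ of $F=0$ near $(c_0,0)$, with $a(t,0)=0$. Let $\chi$ be a narrow bump with $\chi(c_0)=1$, and put
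$$T(t,s)=t+\epsilon\chi(t)\psi_0(s)+\sum_ja_j(t,\epsilon\chi(t))\psi_j(s).$$
Then $T=t$ outside a compact set, and $\partial_tT>0$ for small $\epsilon>0$.

Define $\hat c$ by $T(\hat c,s)=c$. The equations $F_n=0$ give $P_n(\hat c\le t)=P_n(c\le t)$. Since $T(c_0,\cdot)$ is nonconstant, $\hat c$ is not a function of $c$.

The field $Y=\nabla\hat c/|\nabla\hat c|^2$ equals $\partial_c$ outside a compact set, so its flow $\varphi_t$ is complete. Also $Y\hat c=1$. For large $R$, the level set $\{\hat c=-R\}$ is the hyperplane $\{c=-R\}$. Therefore $g'(t,y)=\varphi_{t+R}(-R,y)$ is a diffeomorphism with content coordinate $\hat c$. Its $t$-derivative is normal to the level sets of $\hat c$, and its $y$-derivatives are tangent to them. So $g'$ satisfies Assumption 3.2. ∎

## C Proof of Theorem 3.5 and Corollary 3.6

**Proof Outline.** If a content feature varies along a style slice, one of its level sets is a wall. Conversely, a wall lets us shear a function of the style into the content while preserving orthogonality.

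### C.1 Sufficiency

Let $u$ be as in Lemma A.2. Suppose that $u_c=u(c,\cdot)$ is nonconstant for some $c$. Its image contains an interval, so by Sard's theorem it has a nonempty regular level set $L$.

The $H_c$-gradient $W$ of $u_c$ is nowhere tangent to $L$. By Appendix A, $W\ell_n=\langle\nabla u,\nabla\ell_n\rangle=0$ on the slice. Thus $L$ is a wall, a contradiction. Lemma A.2 proves part (a). ∎

### C.2 Necessity

**Lemma C.1.** Let Assumption 3.1 hold and $\mathcal C=\mathbb R^{d_C}$. Let $g$ induce the product of the Euclidean metric and a metric $H$ on $\mathcal S$. Suppose that a nonconstant smooth $u:\mathcal S\to\mathbb R$ has a complete $H$-gradient flow $\varphi_t$ that preserves every $\ell_n$. Then there is a competitor satisfying both assumptions.

*Proof.* Define $h(c,s)=(\hat c,\hat s)$ by
$$\hat c=(c_1+u(s),c_2,\dots,c_{d_C}),\qquad \hat s=\varphi_{-c_1}(s).$$
The map $(c,s)\mapsto(c,\hat s)$ is a diffeomorphism. For fixed $\hat s$, the function $c_1\mapsto c_1+u(\varphi_{c_1}(\hat s))$ has derivative $1+|\nabla u|^2\ge1$. Hence $h$ is a diffeomorphism of $\mathcal C\times\mathcal S$.

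The fields $\nabla\hat c_1=\partial_{c_1}+\nabla u$ and $\nabla\hat c_j=\partial_{c_j}$, $j\ge2$, annihilate $\hat s$. So $g\circ h^{-1}$ satisfies Assumption 3.2. Since $\ell_n(s)=\ell_n(\hat s)$, the latent laws transported by $h$ satisfy Assumption 3.1. Finally, $\hat c$ is not a function of $c$. ∎

Now let $L$ be a wall with field $W$. By the flowout theorem (Lee, 2013, Theorem 9.20), there is a smooth $\epsilon:L\to(0,\infty)$ such that flowing from $y$ along $W$ for time $\tau\epsilon(y)$ defines an open embedding
$$\Phi:L\times(-1,1)\to\mathcal S.$$
Each $\ell_n\circ\Phi$ is independent of $\tau$.

Shrink $\epsilon$ so that $|\Phi(y,\tau)-y|\le\min\{1,\operatorname{dist}(y,\partial\mathcal S)/2\}$. If $\Phi(y_i,\tau_i)$ converges in $\mathcal S$, the $y_i$ then lie in a compact subset of $\mathcal S$. Since $L$ is closed, it follows that $\mathcal K=\Phi(L\times[-\frac12,\frac12])$ is closed in $\mathcal S$.

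A partition of unity now gives a metric $H$ on $\mathcal S$ that equals $H_L+d\tau^2$ on $\mathcal K$, for a metric $H_L$ on $L$. Let $u=\chi(\tau)$, extended by zero, where $\chi$ is a nonzero smooth bump supported in $(-\frac12,\frac12)$. Its gradient $\chi'(\tau)\partial_\tau$ is complete and preserves every $\ell_n$.

Every smooth Riemannian manifold has a smooth isometric embedding into some Euclidean space (Nash, 1956). Let $e$ be one for $(\mathcal S,H)$. Lemma C.1 applies to $g(c,s)=(c,e(s))$ and proves part (b). ∎

### C.3 Proof of Corollary 3.6

Suppose that $L$ is a wall with field $W$.

In case (a), let $F$ be the given combination. Since $L$ is closed, $F|_L$ attains a maximum at some $y$. The differential $dF(y)$ vanishes on $T_yL$ and on $W(y)$, so $y$ is a critical point of $F$. The local flow of $W$ preserves $F$ and therefore maps critical points to critical points. As $W(y)\ne0$, there are uncountably many of them, a contradiction.

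In case (b), $W$ vanishes on a dense subset of its domain. Hence $W=0$, again a contradiction.

For two Gaussians, $\ell_2$ is quadratic with Hessian $\Sigma_1^{-1}-\Sigma_2^{-1}$. By simultaneous diagonalization, this matrix has the same inertia as $\Sigma_2-\Sigma_1$. There are three cases.

*Definite.* Case (a) applies to $\ell_2$ or $-\ell_2$.

*Singular.* After a rotation, $\ell_2=\beta s_1+F(s_2,\dots,s_{d_S})$. If $\beta=0$, take $L=\{s_1=0\}$ and $W=\partial_1$. Otherwise take $L=\{s_2=0\}$ and $W=\partial_2-\beta^{-1}(\partial_2F)\partial_1$.

*Eigenvalues of both signs.* After a rigid motion,
$$\ell_2=\tfrac12(\alpha s_1^2-\beta s_2^2)+F(s_3,\dots,s_{d_S}),\qquad\alpha,\beta>0. \tag{4}$$
On $\{s_1,s_2>0\}$, the Euclidean gradient of $I=s_1^\beta s_2^\alpha$ annihilates $\ell_2$. The closed hypersurface $\{I=1\}$ is therefore a wall. ∎

## D Proof of Theorem 3.7

**Proof Outline.** A function annihilated by two vector fields is annihilated by their Lie brackets. For almost every tilt, these brackets span the style directions on a dense set.

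**Part (a).** Write $m=d_S$ and fix $z_0=(c_0,s_0)$. On the slice $\{c_0\}\times\mathcal S$, let $V_n$ be the gradient of $\ell_n+\rho q_n$. Put $B_0=V_3$ and $B_{j+1}=[V_2,B_j]$. The determinant
$$Q_{z_0}(q_2,q_3)=\det\big(B_0(s_0),\dots,B_{m-1}(s_0)\big)$$
is a polynomial in the coefficients of $q_2,q_3$. We show that it is not identically zero.

Since $\rho(s_0)>0$, the first and second derivatives of $\ell_n+\rho q_n$ at $s_0$ can be prescribed freely. Let $H$ be the matrix of $H_{c_0}$ at $s_0$. Choose $q_2$ so that the first derivatives vanish and the Hessian is $H^{1/2}\operatorname{diag}(1,\dots,m)H^{1/2}$. Then $V_2(s_0)=0$, and the Jacobian of $V_2$ at $s_0$ is
$$A=H^{-1/2}\operatorname{diag}(1,\dots,m)H^{1/2}.$$
Thus $[V_2,Y](s_0)=-AY(s_0)$ for every field $Y$, and $B_j(s_0)=(-A)^jV_3(s_0)$.

Choose $q_3$ so that $V_3(s_0)$ is the sum of the vectors in an eigenbasis of $A$. In this basis, the $B_j(s_0)$ form a Vandermonde matrix with distinct nodes. So $Q_{z_0}\ne0$ for this choice.

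Consequently, for almost every tilt, $Q_{z_0}\ne0$ at all points of a fixed countable dense set. Any $u$ as in Lemma A.2 satisfies $B_ju=0$ on each slice. Hence $\partial_su$ vanishes on the dense set, and so everywhere. Lemma A.2 completes the proof.

**Part (b).** Use the coordinates in (4). Let $u=\chi(s_1^\beta s_2^\alpha)$ for $s_1,s_2>0$, and $u=0$ elsewhere, where $\chi$ is a nonzero smooth bump supported in $(1,2)$. This function is smooth, and its gradient annihilates $\ell_2$.

A nonconstant gradient trajectory keeps $s_3,\dots,s_{d_S}$ and $\alpha s_1^2-\beta s_2^2$ fixed, and it satisfies $1\le s_1^\beta s_2^\alpha\le2$. It therefore stays in a compact set. So the flow is complete, and Lemma C.1 applies. ∎

## E Proof of Theorem 3.8

**Proof Outline.** Content features are constant along the gradient lines of $\ell_2$. On a suitable $d_S$-dimensional surface, they and their derivatives are thus functions of only $d_S-1$ variables. Independence imposes an equation in all $d_S$ variables. Counting Taylor coefficients shows that an incorrect encoder satisfies this equation only for a null set of tilts. A second count rules out the errors that a wrong metric could cause.

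**Lemma E.1.** Let $\Omega\subseteq\mathbb R^a\times\mathbb R^e$ be open. To each $(\omega,\eta)\in\Omega$, attach a smooth vector field $Y$ and function $\phi$ near $y_0\in\mathbb R^m$, with $Y(y_0)\ne0$. Suppose that their derivatives of order less than $K$ at $y_0$ depend smoothly on $(\omega,\eta)$, and that
$$a<J:=\binom{K-1+m}{m}.$$
Then for almost every $(\eta,q)$, with $q$ a polynomial of degree at most $K$, there is no admissible $\omega$ for which $Y(\rho q)+\phi$ and all its derivatives of order less than $K$ vanish at $y_0$.

*Proof.* These derivatives define a smooth map of $(\omega,\eta,q)$ into $\mathbb R^J$ that is affine in $q$. Its linear part in $q$ is onto. Indeed, $Y\psi=\zeta$ is locally solvable for every $\zeta$ by integration along $Y$, and $\rho q$ can match the Taylor polynomial of $\psi$ through order $K$.

The zero set is therefore a submanifold of codimension $J>a$. Its dimension is less than that of the space of pairs $(\eta,q)$, so its projection to that space is null. ∎

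Write $m=d_S$. Choose $K\ge1$ so that
$$\binom{K-1+m}{m}>r+D\binom{d_C+2}{2}\binom{K+m}{m-1},\qquad \binom{K-1+d_C}{d_C}>r+1. \tag{5}$$
This is possible because the two sides of the first inequality grow like $K^m$ and $K^{m-1}$. Denote the tilts of $\mu,\nu_1,\nu_2$ by $q_0,q_1,q_2$. Put $\eta=(q_0,q_2-q_1)$, so that $(\eta,q_1)$ is a linear reparametrization of the tilts. Below, $P_1$ and $\ell_2$ refer to the tilted model.

**Step 1: Style Identification.** Fix $z_0=(c_0,s_0)$. We claim that for almost every tilt, every feasible pair $(f,\theta)$ has $\ker df_S(z_0)$ contained in the content directions.

The $G_\theta$-gradient $V$ of $\ell_2$ depends only on $(\theta,\eta)$. Discard the null set of $\eta$ for which $d\ell_2(s_0)=0$. Then $V\ell_2>0$ at $z_0$, so $Vs_j(z_0)\ne0$ for some $j$.

Introduce coordinates $(\xi,y,\tau)$ by flowing along $V$ for time $\tau$ from $(c_0+\xi,s_0+y)$. Here $\xi\in\mathbb R^{d_C}$, and $y$ lies in the $(m-1)$-dimensional space $\{y_j=0\}$. These coordinates depend smoothly on $(\theta,\eta)$. On the surface $\Sigma=\{\xi=0\}$, the style $s$ is a local coordinate system.

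Take the chart $(u,w)$ of Lemma A.1(iv). By Lemma A.1(iii), $Vu=0$, so $u$ is a function of $(\xi,y)$ alone. The coordinate fields $Y_i=\partial/\partial u_i$ span $\ker df_S$. By Lemma A.1(i) and (iv),
$$Y_i=\sum_l(U^{-1})_{il}\nabla u_l,\qquad U_{il}=\langle\nabla u_i,\nabla u_l\rangle,\qquad \operatorname{div}_{P_1}Y_i=0, \tag{6}$$
with gradients and inner products taken in $G_\theta$.

Let $Q$ be the measure with density $e^{\rho q_0}\mu\nu_1$, so that $P_1\propto e^{\rho q_1}Q$. Let $\bar Y$ be the vector of style components of $Y_i$ along $\Sigma$, and let $\phi=(\operatorname{div}_QY_i)|_\Sigma$. Express both in the coordinate $s$. The last equation of (6) gives
$$\bar Y(\rho q_1)+\phi=0\quad\text{near }s_0. \tag{7}$$

By the first formula of (6), $\bar Y$ and $\phi$ involve only $\theta$, $\eta$ and derivatives of $u$ of order at most two. Differentiating along $\Sigma$ adds no $\xi$-derivatives. Let $\omega$ list $\theta$ and the derivatives of $u$ at $z_0$ of order at most two in $\xi$ and at most $K+1$ in $y$. The derivatives of $\bar Y$ and $\phi$ of order less than $K$ at $s_0$ are then smooth functions of $(\omega,\eta)$. For arbitrary $\omega$, they are defined by taking $u$ to be the polynomial with the listed derivatives.

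The length of $\omega$ is at most the right side of the first inequality in (5). Apply Lemma E.1 on the open set where $Vs_j(z_0)\ne0$, $U(z_0)$ is invertible and $\bar Y(s_0)\ne0$. Take the union of the null sets over the finitely many choices of $(k,i,j)$. Outside this union, (7) forces $\bar Y(s_0)=0$ for every feasible pair and every $i$. This proves the claim.

Apply the claim on a countable dense set of points. By continuity, for almost every tilt, each feasible pair has $\ker df_S$ contained in the content directions everywhere. Thus $k\le d_C$, and the objective is at least $d_S$.

The padded map $g^{-1}$ is feasible for some $\theta$ and attains $d_S$. Every minimizer therefore has $k=d_C$. Its kernel $\ker df_S$ is exactly the space of content directions, so $f_S=\delta(s)$.

**Step 2: Content Identification.** Let $(f,\theta)$ be a minimizer, and fix $z_0$ again. By Step 1, $w$ is locally a diffeomorphic function of $s$. So $(u,s)$ is a chart in which the density of $P_1$ depends only on $s$. Let $E_j$ be the coordinate field of $s_j$ in this chart. Then $\operatorname{div}_{P_1}E_j$ depends only on $s$.

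The field $E_j$ annihilates $u$, so it is $G_\theta$-orthogonal to the content directions. In the original coordinates,
$$E_j=\partial_{s_j}+Z_{j,\theta},$$
where $-Z_{j,\theta}$ is the $G_\theta$-orthogonal projection of $\partial_{s_j}$ onto the content directions. In particular, $Z_{j,\theta}$ is determined by $\theta$ and does not depend on $f$ or on the tilts.

Computing the divergence in the original coordinates gives
$$\operatorname{div}_{P_1}E_j=\partial_{s_j}(\log\nu_1+\rho q_1)+\operatorname{div}_\mu Z_{j,\theta}+Z_{j,\theta}(\rho q_0),$$
where $\operatorname{div}_\mu$ acts in the variable $c$. On the slice $s=s_0$, there is thus a constant $t$ such that
$$Z_{j,\theta}(\rho q_0)+\operatorname{div}_\mu Z_{j,\theta}-t=0\quad\text{near }c_0.$$

Apply Lemma E.1 in dimension $d_C$, with $\omega=(\theta,t)$ and the second inequality of (5). For almost every $q_0$, this equation forces $Z_{j,\theta}(z_0)=0$. Since $E_jf_C=0$, we obtain $\partial_{s_j}f_C(z_0)=0$.

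Using all $j$ and a countable dense set of points, we conclude that $f_C=\gamma(c)$. Injectivity of $f$ makes $\gamma$ and $\delta$ injective. ∎

## F Proof of Theorem 4.1

Write $x(t)=g(c(t),s(t))$, and let $\ell'$ be the Euclidean gradient of $\ell$ on $\mathcal S$. In latent coordinates,
$$\nabla\ell=(V_c,V_s)=(J_g^\top J_g)^{-1}(0,\ell').$$
This field has linear growth, and the error $v-\nabla\ell$ has latent norm at most $\kappa\sigma$. So (3) has a solution for all $t\ge0$.

**Step 1: The Style Converges.** Put $a=\lambda/\kappa^2$ and $\Delta(t)=\ell(s^\star)-\ell(s(t))$. Strong concavity gives $|\nabla\ell|^2\ge\kappa^{-2}|\ell'|^2\ge2a\Delta$. Hence
$$\dot\Delta\le-|\nabla\ell|^2+\sigma|\nabla\ell|\le-a\Delta+\sigma^2/2.$$
Grönwall's inequality and the bounds $\frac\lambda2|s(t)-s^\star|^2\le\Delta(t)\le\frac\Lambda2|s(t)-s^\star|^2$ yield
$$|s(t)-s^\star|\le\sqrt{\Lambda/\lambda}\;e^{-at/2}|s-s^\star|+\kappa\sigma/\lambda. \tag{8}$$

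**Step 2: The Content Drifts Slowly.** Since $\ell$ does not depend on $c$, its gradient is orthogonal to the content directions. Therefore
$$|J_cg\,V_c|^2=-\langle J_cg\,V_c,\,J_sg\,V_s\rangle\le\varepsilon\,|J_cg\,V_c|\,|J_sg\,V_s|.$$
It follows that $|V_c|\le\varepsilon\kappa^2|V_s|\le\varepsilon\kappa^4|\ell'|$, and so
$$|\dot c(t)|\le\varepsilon\kappa^4\Lambda\,|s(t)-s^\star|+\kappa\sigma.$$
Integrating and using (8),
$$|c(T)-c|\le\frac{2\varepsilon\kappa^4\Lambda}{a}\sqrt{\frac\Lambda\lambda}\,|s-s^\star|+\Big(1+\frac{\kappa^4\Lambda}{\lambda}\Big)\kappa\sigma T.$$
Adding (8) at $t=T$ and using that $g$ is $\kappa$-Lipschitz proves the theorem. ∎

**Sharpness in $\varepsilon$.** Compare the identity generator with
$$g'(c,s)=\big(c+\varepsilon(s_1-s_1^\star)e_1,\ s\big).$$
Both satisfy condition 1 with $\kappa=2$, and both satisfy condition 2. After transporting the latent laws, they produce the same data and the same function $\ell$. For a given sample, their reference-style images differ by $\varepsilon|s_1-s_1^\star|$. Every method therefore errs by at least half this amount on one of the two models.
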